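# Inferring the Signal over Noise Ratio of Stochastic Dynamics: Minimax Rates and the Role of Acceleration

Claude

*Autonomous unpublished manuscript*

## Summary

The local predictability of a smooth random curve is described by the conditional variance of its velocity given its position, or by the associated dynamic signal over noise ratio. We determine how well this ratio can be estimated at an interior, nondegenerate point. The paths have three bounded derivatives, and the marginal density and conditional mean velocity have two, uniformly over time. The conditional variance is then automatically locally Lipschitz, but need not be smoother, and a published rate for the kernel estimator of the ratio fails. From $n$ exact position–velocity pairs, the minimax mean squared error is of order $n^{-2/3}$. Observing accelerations, which do not enter the definition of the target, improves this to $n^{-4/5}$. With $N$ equispaced measurements per curve, Gaussian errors of known variance and $n$ at most a power of $N$, the order is $n^{-4/5}+N^{-6/7}(\log N)^{-8/7}$. With complete curves and known marginal distributions, it is $n^{-1}$.

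*Some key words:* Conditional Variance, Empirical Dynamics, Functional Data Analysis, Minimax Lower Bound, Radon Transform

## 1. Introduction

A differentiable stochastic process with integrable derivative satisfies

$$X'(t)=f\{t,X(t)\}+Z(t),\qquad f(t,x)=E\{X'(t)\mid X(t)=x\}.$$

Verzelen et al. (2012) proposed learning this equation from a sample of curves, extending the linear dynamics of Müller & Yao (2010). Its usefulness depends on the size of $Z$. For example, judging whether a child grows unusually slowly requires the spread of velocities at that age and height. To quantify this, they introduced the dynamic signal over noise ratio

$$S(t,x)=\frac{f^2(t,x)}{E\{X'^2(t)\mid X(t)=x\}}.$$

Their Corollary 1 states a rate for a kernel estimator of $S$. For $n$ curves with $N$ measurements each, it amounts to a squared error of order $n^{-4/5}+N^{-8/15}$. They assume that $f(t,\cdot)$ and the density $g(t,\cdot)$ of $X(t)$ are twice differentiable, but ask only for continuity of the conditional variance.

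We construct a process that satisfies these assumptions and violates the stated rate. Moreover, no estimator based on the exact pairs $\{X_i(t),X_i'(t)\}$ has worst-case mean squared error of smaller order than $n^{-2/3}$. Nevertheless, $n^{-4/5}$ is attainable under a uniform version of the same assumptions. Every kink in the conditional variance is matched by a jump in the conditional mean acceleration, and estimated accelerations can remove the resulting bias. This also improves the dependence on $N$, which we determine exactly for Gaussian errors.

Related minimax results concern mean functions and their derivatives (Cai & Yuan, 2011; Berger & Holzmann, 2025), deterministic differential equations (Schötz & Siebel, 2024), and velocity fields observed through snapshots or deterministic trajectories (Yi et al., 2026). In the last two settings there is no spread of velocities at a given position. Dawson & Müller (2018) estimate conditional quantiles of slope from level–slope pairs. Mammen et al. (2012) study regression on estimated covariates when the regression function is smooth. Here the attainable rate is faster than the smoothness of the regression function would suggest.

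Our main tool is the observation that, for straight paths, the marginal densities form the Radon transform of the position–velocity distribution. This is classical in random coefficient regression (Beran et al., 1996) and beam tomography (Hancock et al., 1999). For curved paths the marginals do not identify that distribution; see Masten (2018) for related non-identification. We show that they still provide control variates for its high frequencies.

We fix the point of interest at $(t,x)=(0,0)$ and write $S=S(0,0)$. Except in Section 5, the data are

$$Y_{ij}=X_i(t_j)+\epsilon_{ij},\qquad t_j=-1+2j/N\quad(i=1,\dots,n;\ j=1,\dots,N).\tag{1}$$

The $X_i$ are independent copies of $X$ on $[-1,1]$. The errors are independent and identically distributed, independent of the curves, with mean zero and fixed variance $\sigma^2>0$.

## 2. Conditional moments and acceleration

Put $U=X(0)$, $V=X'(0)$ and $A=X''(0)$. For an infinitely differentiable function $\varphi$, let

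$$m_\varphi(x)=g(0,x)E\{\varphi(V)\mid U=x\},$$

and write $m_k$ when $\varphi(v)=v^k$. Then $S=m_1^2(0)/\{m_0(0)m_2(0)\}$.

Differentiating $E[X'(t)F\{X(t)\}]$ for test functions $F$ gives, in the weak sense,

$$\partial_t(fg)+\partial_x\{gE(X'^2\mid X=x)\}=gE(X''\mid X=x).$$

This momentum balance is known in stellar dynamics as the Jeans equation (Binney & Tremaine, 2008). It suggests that the rough part of $m_2$ is an integral of the mean acceleration. It does not establish this, since we assume nothing about $\partial_t(fg)$. We will prove that

$$\Gamma_\varphi(x)=m_\varphi(x)+\tfrac12E\{A\varphi''(V)1_{U>x}\}\tag{2}$$

can be smoothed with second order bias, even when $m_\varphi$ cannot. The second term of (2) is an ordinary expectation and needs no smoothing. It vanishes for $m_0$ and $m_1$.

## 3. Estimating the signal over noise ratio

### 3·1. Kernels

Write $F^{\rm ft}(\omega)=\int F(y)e^{-i\omega y}dy$. Let $K$ be a real, even Schwartz function with $K^{\rm ft}=1$ on $[-1,1]$ and $K^{\rm ft}=0$ outside $[-2,2]$. Define

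$$K_b(y)=b^{-1}K(y/b),\qquad J(u)=\int_{-\infty}^uK(y)\,dy-1_{u>0}.$$

The function $J$ decays rapidly and has bounded variation.

### 3·2. An estimator corrected for acceleration

*Step 1: Individual derivatives.* Split the design into three sets according to $j$ modulo 3. Suppose that the paths have three bounded derivatives and $C/N\le h\le1$. A quadratic least squares fit to the points of one set in $[-h,h]$ estimates $X^{(\nu)}(0)$, for $\nu=0,1,2$, with error $d+e$, where

$$|d|\le Ch^{3-\nu},\qquad E(e)=0,\qquad E(e^2)\le C/(Nh^{2\nu+1}).\tag{3}$$

Here $d$ depends only on the curve, and $e$ is a fixed linear combination of the errors (Fan & Gijbels, 1996).

Given $b$, compute for each curve:

- from the first set, position estimates $\hat U$ and $\tilde U$ with bandwidths $b$ and $N^{-1/7}$;
- from the second set, velocity and acceleration estimates $\hat V$ and $\hat A$ with bandwidth $b$;
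- from the third set, a velocity estimate $\check V$ with bandwidth $b$.

*Step 2: Averaging.* With $\mathbb P_n$ denoting the average over curves, set

$$\hat m_0=\mathbb P_nK_b(\hat U),\quad \hat m_1=\mathbb P_n\hat VK_b(\hat U),\quad \hat m_2=\mathbb P_n\{\hat V\check VK_b(\hat U)+\hat AJ(\tilde U/b)\}.\tag{4}$$

Project $(\hat m_0,\hat m_1,\hat m_2)$ onto $[M^{-1},M]\times[-M^2,M^2]\times[M^{-1},M^3]$, with $M$ as below, and put $\hat S=\hat m_1^2/(\hat m_0\hat m_2)$. This box contains the true values and the ratio is Lipschitz on it, so it suffices to bound the errors in (4).

## 4. Asymptotic properties

### 4·1. Assumptions

For integers $\alpha\ge3$ and $\beta\ge2$, let $\mathcal P(\alpha,\beta)$ be the class of processes satisfying the following conditions.

**H.1** Almost surely, $X$ has $\alpha$ continuous derivatives and $\|X^{(j)}\|_\infty\le M$ for $0\le j\le\alpha$.

**H.2** For all $t\in[-1,1]$, $g(t,\cdot)$ and its first $\beta$ derivatives are continuous and bounded by $M$.

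**H.3** The same holds for $f(t,\cdot)$, which has compact support.

**H.4** We have $m_0(0)\ge1/M$ and $m_2(0)\ge1/M$, for the continuous versions supplied by Theorem 1.

For $(\alpha,\beta)=(3,2)$, H.1–H.3 are uniform versions of conditions C.2 and C.4 of Verzelen et al. (2012). The constant $M$ is fixed. In examples and lower bounds it exceeds a threshold depending on $\alpha$ and $\beta$. Positive constants $c,C$ may depend on the fixed parameters and on $\varphi$, but not on $n$, $N$, the bandwidths or the process.

### 4·2. Results

**Theorem 1.** *(a) Under H.1 and H.2, $m_\varphi$ has a version with Lipschitz constant at most $C$. For all $x$ and $0<b\le1$,*

$$\left|m_\varphi(x)-E\left\{\varphi(V)K_b(U-x)+\tfrac12A\varphi''(V)J\left(\frac{U-x}b\right)\right\}\right|\le Cb^2.\tag{5}$$

*(b) There is a process in $\mathcal P(\alpha,\beta)$, with $m_2$ infinitely differentiable, that has the following property. For every $\psi$ supported in $[-1,1]$ with sufficiently small Lipschitz constant, some process in the class has the same $f$ and $g$ at all times, and has $m_2+\psi$ in place of $m_2$.*

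Thus Lipschitz continuity is exactly the regularity that the assumptions impose on $m_2$, however large $\alpha$ and $\beta$ are.

**Theorem 2.** *Consider model (1) with $N$ sufficiently large.*

*(a) With $b=\max(n^{-1/5},N^{-3/14})$, the estimator of Section 3·2 satisfies*

$$\sup_{\mathcal P(3,2)}E(\hat S-S)^2\le C(n^{-4/5}+N^{-6/7}).$$

*(b) If the errors are Gaussian with known variance and $n\le N^\kappa$ for a fixed $\kappa\ge1$, then*

$$\inf_{\tilde S}\sup_{\mathcal P(3,2)}E(\tilde S-S)^2\asymp n^{-4/5}+N^{-6/7}(\log N)^{-8/7},$$

*where the infimum is over all estimators. The second term remains a lower bound when $f$ and $g$ are known.*

In the setting of (b), the rate $n^{-4/5}$ is attainable if and only if $N(\log N)^{4/3}\gtrsim n^{14/15}$. The previously stated bound required $N\gtrsim n^{3/2}$. For other error distributions we claim only the upper bound (a).

**Corollary 1.** *Let $\hat S_0$ be estimator (14) of Verzelen et al. (2012). Take Gaussian errors, $N=n^5$, and their bandwidths $b_X=n^{-1/5}$, $h_X=N^{-1/5}$ and $h_{X'}=N^{-1/7}$. There is a fixed process for which their conditions C.1–C.6 hold and $n^{1/5}(\hat S_0-S)$ converges in probability to a nonzero constant.*

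Their Corollary 1 would give $\hat S_0-S=O_p(n^{-2/5})$. The example does not contradict their result for $f$.

## 5. Higher derivatives and known marginals

The gain from accelerations is the first step of a hierarchy. For $1\le r<\alpha$, let $\mathcal E_r$ be the experiment in which $X_i(0),\dots,X_i^{(r)}(0)$ are observed exactly for $i=1,\dots,n$. In $\mathcal E_\infty$ the complete curves are observed. We also allow $g$ to be known at all times, an idealization of a large cross-sectional reference survey. Put

$$\gamma=\begin{cases}\min(r,\beta),&g\text{ unknown},\\ r,&g\text{ known},\end{cases}\qquad \delta_n=n^{-2\gamma/(2\gamma+1)},$$

with $\delta_n=n^{-1}$ if $\gamma=\infty$.

**Theorem 3.** *In $\mathcal E_r$, the minimax mean squared errors over $\mathcal P(\alpha,\beta)$ for $E\{\varphi(V)\mid U=0\}$ and for $S$ are at most $C\delta_n$. They are at least $c\delta_n$ in the following cases.*

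*(a) For $E\{\varphi(V)\mid U=0\}$: when $r<\infty$ and $\varphi$ is not a polynomial of degree at most $r$ on $[1,2]$, or when $r=\infty$ and $\varphi$ is not affine there.*

*(b) For $S$: when $r=1$, when $r=\infty$, or when $g$ is unknown and $r\ge\beta$.*

In (a), each additional observed derivative acts as one additional order of smoothness, until the smoothness of the marginals is reached. This occurs although the target is determined by the distribution of $(U,V)$. For $S$ over $\mathcal P(3,2)$, the rate is $n^{-2/3}$ in $\mathcal E_1$, even with $g$ known. With $g$ unknown, it is $n^{-4/5}$ in both $\mathcal E_2$ and $\mathcal E_\infty$.

## Appendix 1

### Control variates

Since $|V|\le M$, we may take $\varphi$ compactly supported in this construction. Let $\zeta_b=K_b-K_{2b}$ and $\zeta=\zeta_1$. Then $\zeta^{\rm ft}$ is supported on $1/2\le|\omega|\le2$, and $\eta(u)=\int_{-\infty}^u\zeta$ is a Schwartz function. Define

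$$W(z,y)=\frac1{(2\pi)^2}\int|\omega|\,\zeta^{\rm ft}(\omega)\varphi^{\rm ft}(\omega z)e^{i\omega y}d\omega .$$

Because of the support of $\zeta^{\rm ft}$, $W$ is a real Schwartz function on $\mathbb R^2$, and $\int y^lW(z,y)dy=0$ for every integer $l\ge0$. Moreover,

$$\int W(z,u+vz)\,dz=\varphi(v)\zeta(u),\qquad \int z^2\partial_yW(z,u+vz)\,dz=\varphi''(v)\eta(u).\tag{A1}$$

The first identity is Fourier inversion. The second follows by differentiating twice in $v$ and integrating once in $u$.

For a function $P$ on $[-1,1]$, put

$$T_b(P)=\frac1b\int_{|z|\le1/b}W\left\{z,\frac{P(bz)-x}{b}\right\}dz.$$

Let $P_r$ be the Taylor polynomial of $X$ at zero of degree $r$, and let $P_\infty=X$. Write $u=(U-x)/b$ and $w(u)=(1+|u|)^{-2}$. Since $g\le M$,

$$Ew^2(u)\le Ew(u)\le Cb\quad\text{uniformly in }x.\tag{A2}$$

**Lemma 1.** *Under H.1 and H.2, for all $x$, $0<b\le1$ and $1\le r<\alpha$,*

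(i) $|ET_b(X)|\le Cb^\beta$;

(ii) $|T_b(X)-T_b(P_r)|\le Cb^{r-1}w(u)$;

(iii) $|T_b(X)-\varphi(V)\zeta_b(U-x)-\tfrac12A\varphi''(V)\eta(u)|\le Cb\,w(u)$.

*Proof.* We have

$$ET_b(X)=\int_{|z|\le1/b}\int W(z,y)g(bz,x+by)\,dy\,dz.\tag{A3}$$

Expand $g$ in its second argument. The polynomial terms integrate to zero and the remainder is at most $M|by|^\beta$, which gives (i).

For $|z|\le1/b$, the points $\{X(bz)-x\}/b$ and $\{P_r(bz)-x\}/b$ lie within $C|z|$ of $u$. Any $y$ in this range satisfies $1+|u|\le(1+|y|)(1+C|z|)$. Hence, for every $l$,

$$|\partial_y^jW(z,y)|\le C_l(1+|z|)^{-l}w(u)\qquad(j=0,1,2).\tag{A4}$$

The two points differ by at most $Mb^r|z|^{r+1}$, so the mean value theorem gives (ii).

For (iii), write $\{X(bz)-x\}/b=u+Vz+\theta$, where $|\theta|\le Mbz^2$ and $|\theta-bAz^2/2|\le Mb^2|z|^3$. By (A4), the integrand of $T_b(X)$ equals

$$W(z,u+Vz)+\tfrac12bAz^2\partial_yW(z,u+Vz)+O\{b^2(1+|z|)^{-2}w(u)\}.$$

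Extending the integrals of the first two terms to $\mathbb R$ costs $O\{b^2w(u)\}$, again by (A4). Apply (A1) and divide by $b$. □

### Processes with identical marginals

Let $Q=[-1,1]\times[1,2]\times[-1,1]^{\alpha-1}$. Fix a smooth, compactly supported density $p_0$ for $a=(a_0,\dots,a_\alpha)$ that is positive on $Q$ and has $a_1>0$ on its support. We consider densities $p=p_0+\Delta$ with $\Delta$ supported in $Q$. With probability $1/2$ each, let

$$X(t)=\sum_{j=0}^\alpha a_jt^j\quad(a\sim p),\qquad\text{or}\qquad X(t)=B_1\cos t+B_2\sin t.\tag{A5}$$

Here $(B_1,B_2)$ has a smooth rotation invariant density that is positive exactly on the open disc of radius $R$. We choose $R$ so that the polynomials are bounded by $R-2$ on $[-1,1]$.

The trigonometric component contributes a smooth, time-independent term to $g$, bounded below on $[-R+1,R-1]$. By symmetry it contributes nothing to $fg$. The polynomial component contributes

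$$\frac12\int\Big(\sum_{j\ge1}ja_jt^{j-1}\Big)^kp\Big(x-\sum_{j\ge1}a_jt^j,a_1,\dots,a_\alpha\Big)da_1\cdots da_\alpha\tag{A6}$$

to $g$ when $k=0$ and to $fg$ when $k=1$. Write $\partial_j=\partial/\partial a_j$. By (A6), H.2 and H.3 hold for large $M$ whenever $\partial_0^lp$, $l\le\beta$, are continuous and uniformly bounded. Condition H.1 is clear, and the trigonometric component ensures H.4. For $p=p_0$, the functions $m_k$ are smooth and $m_1(0)>0$.

Throughout, $q(a_1,\dots,a_\alpha)$ is smooth and supported in $[1,2]\times[-1,1]^{\alpha-1}$. The function $\psi_0$ is smooth, supported in $(-1,1)$, takes values in $[0,1]$ and equals one near zero. The constant $\varepsilon>0$ is sufficiently small. The operator in the next lemma is analogous to the ultrahyperbolic operator of John (1938).

**Lemma 2.** *Let $1\le r<\alpha$. Let $\psi$ be supported in $[-1,1]$, and let $\psi^{(r-1)}$ have a sufficiently small Lipschitz constant. Put*

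$$\Delta=(\partial_1^{r+1}-\partial_0^r\partial_{r+1})\{\psi(a_0)q\}.$$

*Then $p_0+\Delta$ is a density that gives the same $f$ and $g$ as $p_0$ at all times. It changes $m_\varphi(x)$ by*

$$\tfrac12(-1)^{r+1}\psi(x)\int\varphi^{(r+1)}(a_1)\,q,\tag{A7}$$

*and changes the density of $(a_0,\dots,a_r)$ by at most $C|\psi(a_0)|$.*

*Proof.* Nonnegativity follows from $|\Delta|\le C\|\psi^{(r)}\|_\infty$. For smooth $F$, both $\partial_1^{r+1}$ and $\partial_0^r\partial_{r+1}$ map $F(\sum a_jt^j)$ to $t^{r+1}F^{(r+1)}(\sum a_jt^j)$. Integration by parts therefore gives

$$\int F\Big(\sum_j a_jt^j\Big)\Delta(a)\,da=0\quad\text{for all }t.$$

So the total mass and $g$ are unchanged. Differentiating in $t$ shows that $fg$ is unchanged. Finally, the second term of $\Delta$ integrates to zero over $a_{r+1}$. This gives the last assertion, and integration by parts in $a_1$ gives (A7). □

## Appendix 2

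### Proofs

All lower bounds use the two-point method (Tsybakov, 2009, Theorem 2.2). If two laws for one subject have $\chi^2$ divergence at most $C/n$ and their targets differ by $\delta$, the minimax mean squared error is at least $c\delta^2$. Revealing additional variables, such as the component in (A5), cannot decrease the divergence. In each pair below, $m_0(0)$ and $m_1(0)\ge c$ are common to both laws. The separation in $S$ is therefore of the same order as that in $m_2(0)$.

*Proof of Theorem 1.* The function $\Gamma_\varphi$ in (2) is bounded. Since $K$ is even,

$$(\zeta_b*\Gamma_\varphi)(x)=E\{\varphi(V)\zeta_b(U-x)+\tfrac12A\varphi''(V)\eta(u)\}.$$

Lemma 1(i), (iii) and (A2) give $\|\zeta_b*\Gamma_\varphi\|_\infty\le Cb^2$. As $\zeta_b=K_{b/2}*\zeta_b$, we also have $\|(\zeta_b*\Gamma_\varphi)'\|_\infty\le Cb$. With $b_j=2^{-j}b$, it follows that

$$K_{b_l}*\Gamma_\varphi=K_b*\Gamma_\varphi+\sum_{j=1}^l\zeta_{b_j}*\Gamma_\varphi$$

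converges uniformly as $l\to\infty$, together with its derivative. The limit equals $\Gamma_\varphi$ almost everywhere. Taking $b=1$ shows that this version has derivative bounded by $C$. The second term of (2) is Lipschitz because $g\le M$, so $m_\varphi$ is Lipschitz. For general $b$, the series gives $\|\Gamma_\varphi-K_b*\Gamma_\varphi\|_\infty\le Cb^2$, which is (5).

Part (b) is Lemma 2 with $r=1$ and $\int q=1$. □

*Proof of Theorem 2(a).* For later use, assume at first only that $b\le1$, $Nb^4\ge1$ and $nb^5\ge1$.

Consider the three terms in (4) that contain $K_b$. Write $\hat U=U+d+e$ as in (3), so that $|d|\le Cb^3$ and $e$ is independent of $X$. Between $(U+e)/b$ and $\hat U/b$, both $|K|$ and $|K'|$ are at most $Cw\{(U+e)/b\}$. This has expectation at most $Cb$ by (A2).

Given $X$, the factors $1$, $\hat V$ and $\hat V\check V$ are independent of $\hat U$. They have bounded second moments and means $V^k+O(b^2)$, for $k=0,1,2$. Each term therefore has second moment at most $C/b$. Removing $d$ changes its mean by $O(b^2)$, so that mean is

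$$E\{V^kK_b(U+e)\}+O(b^2)=E(K_b*m_k)(-e)+O(b^2).$$

Since $m_k$ is Lipschitz, $\|(K_b*m_k)''\|_\infty\le C/b$. As $E(e)=0$ and $E(e^2)/b\le C/(Nb^2)\le Cb^2$, the mean equals $E\{V^kK_b(U)\}+O(b^2)$.

For the correction term, the same envelope argument gives $E|J(\tilde U/b)|^l\le Cb$ for $l=1,2$. Conditional independence and (3) yield

$$E\{\hat AJ(\tilde U/b)\}=E\{AJ(\tilde U/b)\}+O(b^2),\qquad E\{\hat AJ(\tilde U/b)\}^2\le Cb\Big(1+\frac1{Nb^5}\Big)\le C.\tag{A8}$$

By (3), $|\tilde U-U|\le D$ for a variable $D$ independent of $X$ with $E(D)\le CN^{-3/7}$. The difference $|J(\tilde U/b)-J(U/b)|$ is at most the mass that the variation measure of $J(\cdot/b)$ gives to $[U-D,U+D]$. This interval covers any fixed point with probability at most $2ME(D)$. Hence

$$E|J(\tilde U/b)-J(U/b)|\le CN^{-3/7}.\tag{A9}$$

By (5), each estimate in (4) has bias $O(b^2+N^{-3/7})$. Its variance is at most $C/(nb)\le Cb^4$. The stated choice of $b$ proves (a). □

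*Proof of Theorem 2(b), upper bound.* If $n^{-1/5}\ge N^{-3/14}$, use (a). Otherwise put

$$L=\log N,\qquad h=(L/N)^{1/7},\qquad \rho=\lambda h^3/L,\qquad b=\max(n^{-1/5},\rho^{1/2}),$$

where the constant $\lambda\ge1$ is chosen below. For large $N$, we have $N^{-1/4}\le b\le N^{-3/14}$. We must attain risk $O(b^4)$, and only (A9) needs improvement. We apply Gaussian deconvolution (Stefanski & Carroll, 1990) across a range of bandwidths.

Let $\ell=\lceil0.23L\rceil$. For $0\le l\le\ell$, let $\hat U_l$ be the position estimate from the first set with bandwidth $2^{-l}h$. These bandwidths exceed $N^{-1/3}$ for large $N$. For complex $z$, write

$$\hat U_0+\sum_{l=1}^\ell z^l(\hat U_l-\hat U_{l-1})=\mu(z)+\sum_jv_j(z)\epsilon_j,$$

where $\mu(z)$ is the conditional mean given $X$ and the $v_j$ are known polynomials. Summing geometric series in (3) gives

$$|\mu(z)-U|\le Ch^3\quad(|z|\le7),\qquad \sum_j|v_j(z)|^2\le\frac C{Nh}\quad(|z|\le2/3).$$

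Also $|\mu(1)-U|\le C8^{-\ell}h^3$. The observable entire function

$$\Phi_\omega(z)=\exp\Big[i\omega\Big\{\mu(z)+\sum_jv_j(z)\epsilon_j\Big\}+\tfrac12\omega^2\sigma^2\sum_jv_j(z)^2\Big]$$

has conditional mean $e^{i\omega\mu(z)}$, and

$$E\{|\Phi_\omega(z)|^2\mid X\}=\exp\Big\{-2\omega\,{\rm Im}\,\mu(z)+\omega^2\sigma^2\sum_j|v_j(z)|^2\Big\}.$$

For $|\omega|\le2/\rho$, we have $|\omega|h^3\le2L/\lambda$ and $\omega^2/(Nh)\le4L/\lambda^2$. So the modulus of the mean on $|z|\le7$ and the second moment on $|z|\le2/3$ are at most $N^{C'/\lambda}$, with $C'$ independent of $\lambda$.

Let $\Psi_\omega$ be the sum of the Taylor coefficients of $\Phi_\omega$ at zero of orders $0,\dots,\ell$. Cauchy's formula on the two circles gives

$$|E(\Psi_\omega\mid X)-e^{i\omega U}|\le C(7^{-\ell}N^{C'/\lambda}+8^{-\ell}L),\qquad E(|\Psi_\omega|^2\mid X)\le C(9/4)^\ell N^{C'/\lambda}.$$

Since $0.23\log7>0.44$ and $0.23\log(9/4)<0.19$, we can fix $\lambda$ so that these bounds are at most $CN^{-0.44}$ and $CN^{0.19}$.

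The function $\Lambda(y)=J(y/b)-J(y/\rho)$ has Fourier transform $\{K^{\rm ft}(b\omega)-K^{\rm ft}(\rho\omega)\}/(i\omega)$. This is supported on $1/b\le|\omega|\le2/\rho$ and has absolute integral at most $CL$. Define

$$\hat J={\rm Re}\,\frac1{2\pi}\int\Lambda^{\rm ft}(\omega)\Psi_\omega\,d\omega.$$

Using $0.44>3/7$ and $E|J(U/\rho)|\le C\rho$, we obtain

$$E|E(\hat J\mid X)-J(U/b)|\le C\rho,\qquad E(\hat J^2)\le CN^{1/5}\le C/b.\tag{A10}$$

Let $\tilde A$ be the acceleration estimate from the second set with bandwidth $N^{-1/5}$. Given $X$, it has bias $O(N^{-1/5})$ and bounded second moment. Add $\mathbb P_n\tilde A\{\hat J-J(\tilde U/b)\}$ to $\hat m_2$ before projecting. The variance remains $O\{1/(nb)\}$. By (A8)–(A10), the two corrections together have mean

$$E(A\hat J)+O(b^2+N^{-1/5-3/7})=E\{AJ(U/b)\}+O(b^2).$$

By (5), the risk is $O(b^4)$. □

*Proof of Theorem 2(b), lower bound.* The term $n^{-4/5}$ follows from Theorem 3, proved independently below, because the data can be simulated from complete curves.

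For the other term, we hide an oscillation behind a random displacement of the position, as in lower bounds for errors-in-variables regression (Fan & Truong, 1993). Now put

$$L=2\kappa\log N,\qquad h=(L/N)^{1/7},\qquad\tau^2=\frac1{Nh}=\frac{h^6}L,\qquad\rho=\frac{\lambda h^3}L,$$

with $\lambda$ a small constant. Let $G$ have the law of $G^*\sim\mathcal N(0,\tau^2)$ conditioned on $|G^*|\le h^3$. Add $G\psi_0(t/h)$ to the polynomial in (A5). This term has three uniformly bounded derivatives.

Under the first hypothesis, $a\sim p_0$ independently of $G$. Applying the argument at (A6) conditionally on $G$ shows that the process belongs to $\mathcal P(3,2)$ and has $m_1(0)\ge c$. Under the second hypothesis, $a$ has conditional density $p_0+\Delta_G$, given by Lemma 2 with $r=1$, $\int q=1$ and

$$\psi(a_0)=\varepsilon\rho\,\psi_0(a_0)\cos\{(a_0+G)/\rho\}.$$

Given $G$, the added term is deterministic, so both hypotheses have the same $f$ and $g$. On the polynomial component, $U=a_0+G$ and $V=a_1$. By (A7), the two values of $m_2(0)$ differ by $\varepsilon\rho E\psi_0(-G)=\varepsilon\rho$ for large $N$.

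Reveal the component and $a$. The measurements on a polynomial curve then reduce by sufficiency to $\Xi=G+e$, where $e$ is independent centred Gaussian noise with variance

$$\sigma^2\Big/\sum_j\psi_0^2(t_j/h)\ge\sigma^2\tau^2/2.$$

The likelihood ratio of $(a,\Xi)$ is $1+E\{\Delta_G(a)\mid\Xi\}/p_0(a)$, where the expectation is over $G$ with $a$ held fixed. We can write $\Delta_G(a)={\rm Re}\{e^{iG/\rho}H(a)\}$ with $H$ bounded and supported in $Q$. Therefore

$$\chi^2\le CE\big|E(e^{iG/\rho}\mid\Xi)\big|^2.$$

Let $\Xi^*=G^*+e$ and $\pi(\xi)={\rm pr}(|G^*|>h^3\mid\Xi^*=\xi)$. Given $\Xi^*=\xi$, the law of $G^*$ is Gaussian with variance at least $c\tau^2$. The law of $G$ given $\Xi=\xi$ is its truncation, at total variation distance $\pi(\xi)$. Hence

$$|E(e^{iG/\rho}\mid\Xi=\xi)|\le\exp\{-cL/(2\lambda^2)\}+2\pi(\xi).$$

For large $N$, the density of $\Xi$ is at most twice that of $\Xi^*$. Thus $E\pi^2(\Xi)\le2\,{\rm pr}(|G^*|>h^3)\le4e^{-L/2}$. For small $\lambda$ we conclude that $\chi^2\le Ce^{-L/2}\le C/n$. The minimax risk is at least $c\rho^2\asymp N^{-6/7}(\log N)^{-8/7}$. □

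*Proof of Theorem 3.* Take $x=0$ and define $D_b=\varphi(V)\zeta_b(U)-T_b(P_r)$, which is observable in $\mathcal E_r$. Lemma 1(ii) and (iii) give $|D_b|\le Cw(U/b)$, so $E(D_b^2)\le Cb$. With $b_j=2^{-j}b$, the series in

$$\tilde m_\varphi=\mathbb P_n\Big\{\varphi(V)K_b(U)+\sum_{j\ge1}D_{b_j}\Big\}$$

therefore converges in mean square, and ${\rm var}(\tilde m_\varphi)\le C/(nb)$. By telescoping and continuity of $m_\varphi$,

$$E(\tilde m_\varphi)-m_\varphi(0)=-\sum_{j\ge1}ET_{b_j}(X)+\sum_{j\ge1}E\{T_{b_j}(X)-T_{b_j}(P_r)\}.$$

The first sum is $O(b^\beta)$. If $g$ is known, this sum is known by (A3), and we add it to the estimator. The second sum is $O(b^r)$ by Lemma 1(ii) and (A2), and vanishes if $r=\infty$. Take $b=n^{-1/(2\gamma+1)}$, or $b=1$ if $\gamma=\infty$. This gives risk $O(\delta_n)$ for $m_\varphi(0)$. Projecting onto the known ranges and forming ratios proves the upper bounds.

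Three pairs give the lower bounds. Each compares $p_0$ with $p_0+\Delta$ in (A5).

First, let $r<\infty$ and choose $q$ with $\int\varphi^{(r+1)}q\ne0$. Apply Lemma 2 with $\psi=\varepsilon b^r\psi_0(\cdot/b)$. Both processes have the same $g$, and the targets differ by at least $cb^r$. On the polynomial component, $\mathcal E_r$ reveals only $(a_0,\dots,a_r)$, whose density under $p_0$ is bounded below on the projection of $Q$. Hence $\chi^2\le C\int\psi^2\le Cb^{2r+1}$. Taking $b=n^{-1/(2r+1)}$ gives the bound $cn^{-2r/(2r+1)}$, whether or not $g$ is known.

Second, let $g$ be unknown and choose $q$ with $\int\varphi''q\ne0$. Take

$$\Delta=\varepsilon b^\beta\psi_0(a_0/b)\,\partial_1^2q.$$

By (A6), the process belongs to $\mathcal P(\alpha,\beta)$. The functions $m_0$ and $m_1$ are unchanged, while $m_\varphi(0)$ changes by at least $cb^\beta$. Even for complete curves, $\chi^2\le Cb^{2\beta+1}$. Taking $b=n^{-1/(2\beta+1)}$ gives the bound $cn^{-2\beta/(2\beta+1)}$ in every experiment.

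Third, with the same $q$, apply Lemma 2 with $r=1$ and $\psi=\varepsilon n^{-1/2}\psi_0$. The marginals agree, and $\chi^2\le C/n$ for complete curves. This gives the bound $c/n$ when $g$ is known.

These bounds cover all cases in (a). Taking $\varphi(v)=v^2$ covers those in (b). □

*Proof of Corollary 1.* Use the process of Theorem 1(b) with $\psi(x)=\varepsilon|x|\psi_0(x)$, and any kernels satisfying C.1. Conditions C.2–C.4 and C.6 are immediate.

To check C.5, note that the process satisfies H.1 and H.2 on $[-2,2]$ with a larger constant. By Theorem 1(a), the analogues of $m_2$ at times $t\in[-1,1]$ are uniformly Lipschitz. They are weakly continuous in $t$, and hence jointly continuous. The conditional variance is therefore continuous wherever $g>0$, and the trigonometric component makes it positive there.

Let $K^\circ$ be the nonnegative Lipschitz kernel used in $\hat S_0$, and put $b=n^{-1/5}$. Then $\hat S_0=\bar m_1^2/(\bar m_0\bar m_2)$, where $\bar m_k$ is $\mathbb P_nV^kK_b^\circ(U)$ evaluated at presmoothed positions and velocities. Their root mean squared errors are $O(N^{-2/5})$ and $O(N^{-2/7})$, by equations (A2) and (A3) of Verzelen et al. (2012). Presmoothing thus changes each average by

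$$O_p(N^{-2/5}b^{-2}+N^{-2/7}b^{-1})=O_p(n^{-1}).$$

The exact averages have standard deviation $O\{(nb)^{-1/2}\}=O(b^2)$. Since $m_0$, $m_1$ and $m_2-\psi$ are smooth,

$$\bar m_k=m_k(0)+O_p(b^2)\quad(k=0,1),\qquad \bar m_2=m_2(0)+\varepsilon b\int|u|K^\circ(u)\,du+O_p(b^2).$$

Consequently,

$$n^{1/5}(\hat S_0-S)\to-\frac{\varepsilon S}{m_2(0)}\int|u|K^\circ(u)\,du\ne0$$

in probability. □
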